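\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.6cm]{geometry}
\allowdisplaybreaks
\newtheorem{proposition}{Proposition}[section]
\newtheorem{result}{Result}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathbb V}
\newcommand{\F}{\mathcal F}
\newcommand{\Reg}{\mathcal R}
\newcommand{\bx}{\mathbf x}
\newcommand{\one}{\mathbf 1}
\newcommand{\hyp}[2]{\par\medskip\noindent\textbf{(H#1)}\quad #2\par\medskip}
\newcommand{\pf}[1]{\par\bigskip\noindent\textbf{Proof of #1.}\ }

\title{\bf\Large One weighting system for all random forests in finite population sampling: optimal rates and thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

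\begin{abstract}
Model-assisted estimation through random forests produces one set of weights per survey variable, whereas statistical offices release a single set. We determine what this restriction costs. Our benchmark is the difference estimator based on the best forest with at most $J$ terminal nodes per tree, chosen for each bounded survey variable with knowledge of the whole population. Let $n$ be the sample size and $n_0=n/J\geq3$. Under simple random sampling, with a fixed number $p$ of auxiliary variables, we construct exactly design-unbiased weights that do not depend on the survey variable. In every finite population, their normalized variance exceeds the benchmark by at most a constant times $\{(\log n\log n_0)^{p-1}/n_0\}^{1/2}$. Suppose further that the auxiliary variables are drawn from a bounded density, that $J\geq3^p$ and that the sampling fraction stays away from one. Then this rate is optimal among weights free of the survey variable when $n_0\geq(\log n)^{p-1+c}$ for some $c>0$, and the excess can be made to vanish if and only if $n_0/(\log n)^{p-1}\to\infty$. When $n_0$ is a fractional power of $n$ and $p$ grows, the transition occurs at $p$ of order $\log n$. For strongly Rayleigh designs, under regularity conditions on the design, a variant of the weights has vanishing excess and yields a consistent variance estimator and normal confidence intervals.
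\end{abstract}

\section{Introduction}

The model-assisted approach uses predictions to make survey estimators more precise, while inference rests on the sampling design; see S\"arndal et al.\ (1992) and Breidt and Opsomer (2017). The generalized regression estimator owes much of its success to the fact that its weights do not involve the survey variable, so that one column of weights serves a whole data file. Regression trees (McConville and Toth, 2019) and random forests (Dagdoug, Goga and Haziza, 2023) describe far richer relationships, but they lose this property, because their partitions are built from the survey variable. In this article, we ask whether the loss is necessary.

Let $U=\{1,\ldots,N\}$ be a finite population, and suppose that a vector $\bx_k\in\mathbb R^p$ is known for each $k\in U$. The target is the total $t_y=\sum_{k\in U}y_k$ of a bounded survey variable, scaled so that $y\in[-1,1]^N$. A sample $S$ of expected size $n$ is drawn, with selection indicators $I_k$ and inclusion probabilities $\pi_k>0$ and $\pi_{k\ell}$. We write $\E_p$ and $\V_p$ for design expectation and variance. A fixed vector of predictions $f\in\mathbb R^N$ defines the difference estimator
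\begin{equation}\label{dif}
\widehat t_{dif}(f)=\sum_{k\in U}f_k+\sum_{k\in S}\frac{y_k-f_k}{\pi_k}.
\end{equation}
Its variance is $(N^2/n)\,\sigma^2(y-f)$, where
\[
\sigma^2(a)=\frac n{N^2}\,\V_p\Big(\sum_{k\in S}\frac{a_k}{\pi_k}\Big).
\]
The choice $f=0$ gives the Horvitz--Thompson estimator.

Dagdoug et al.\ (2023) showed that their random forest (RF) estimator is asymptotically equivalent to (\ref{dif}), with $f$ a forest fitted to $y$ on the whole population. They require terminal nodes of size at least of order $n^\theta$, $\theta>1/2$, and two assumptions on the sample partitions that are not established for the CART algorithm. Sample splitting avoids such assumptions (Sanguiao Sande and Zhang, 2021; An et al., 2026), but the estimator is still specific to $y$. For multipurpose surveys, Dagdoug et al.\ (2023) suggest splitting on a proxy variable, splitting on the $\bx_k$ alone, or calibrating on the predictions of a few key variables (Montanari and Ranalli, 2009). None of these proposals comes with a guarantee that an arbitrary survey variable is estimated as precisely as by its own forest.

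We call a \emph{weighting system} any family $w=\{w_k;\,k\in S\}$ computed without the survey variable. It may depend in any way on the sample, the design, the $\bx_k$ and external randomization. Let $\widehat t_w=\sum_{k\in S}w_ky_k$, and let $\F$ be the set of all forests with at most $J$ terminal nodes per tree. The \emph{regret} of $w$ and the smallest attainable regret are
\begin{equation}\label{regret}
\Reg(w)=\sup_{y\in[-1,1]^N}\Big\{\frac n{N^2}\,\E_p(\widehat t_w-t_y)^2-\inf_{f\in\F}\sigma^2(y-f)\Big\},\qquad \Reg^*=\inf_w\Reg(w).
\end{equation}
The forest in (\ref{regret}) changes with $y$ and may use all its population values. Every axis-parallel splitting rule, resampling mechanism and number of trees is covered.

Put $n_0=n/J$, the average number of sample units per terminal node of a tree with $J$ such nodes. Our main result concerns simple random sampling with $p$ fixed and $n_0\geq3$. It gives, in every finite population, exactly design-unbiased weights such that
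\begin{equation}\label{main}
\Reg(w)\leq C_p\left\{\frac{(\log n\,\log n_0)^{p-1}}{n_0}\right\}^{1/2}.
\end{equation}
Thus one set of weights is asymptotically as efficient as all forests, for all survey variables at once, even when the node size is only a suitable power of $\log n$. We also prove lower bounds for every weighting system, when the $\bx_k$ come from a bounded density, $J\geq 3^p$ and the sampling fraction stays away from one. They show that (\ref{main}) is optimal, logarithms included, for $n_0\geq(\log n)^{p-1+c}$ with $c>0$, and that the critical node size is exactly of order $(\log n)^{p-1}$.

Several ingredients come from earlier work. Our weights are a centered version of the population-based weights of Dagdoug et al.\ (2023). Removing the diagonal of a population hat matrix is an idea from the theory of higher-order influence functions (Robins et al., 2008). Lu et al.\ (2023) and Zhao et al.\ (2024) use such corrections to adjust for $o(n)$ given covariates in randomized experiments; their benchmark is a linear fit. Hirshberg and Wager (2021) obtain efficient estimators from weights that balance a Donsker class. Bansal and Jiang (2024) compete, up to logarithmic factors, with the best decomposition of an integrand, but they do so by choosing the points. Our approximations use range trees (Bentley, 1979), their multiway versions (e.g., Chan and Har-Peled, 2023) and hyperbolic crosses (D\~ung et al., 2018). One lower bound uses the orthogonal functions of Roth (1954). In prediction problems, the factor $(\log n)^{p-1}$ appears in Lin and Jeon (2006), and McCartan and Huang (2026) show that regression on non-adaptive tree features can attain optimal rates. We are not aware of an earlier analysis of (\ref{regret}) for forests.

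Section 2 shows that all forests lie close to one linear space of small dimension. Section 3 turns such a space into weights. Section 4 gives the rates, the thresholds and the inference procedures, and Section 5 discusses their limits. Most proofs are in the Appendix.

\section{Linear approximation of trees and forests}

\subsection{Regression trees and random forests}

A box is a product of $p$ intervals. A regression tree divides $\mathbb R^p$ into boxes, its terminal nodes, by successive splits of the form $\{x_j<z\}$, $\{x_j\geq z\}$. It takes a constant value $c_A\in[-1,1]$ on each terminal node $A$. A forest is a convex combination of trees. We identify it with its vector of values at $\bx_1,\ldots,\bx_N$.

Let $\F(J,s)$ be the set of forests whose trees have at most $J$ terminal nodes, each of which restricts at most $s$ variables. The case $s=p$ places no limit on interactions. A forest fitted to $y$ on the population, with at least $N_0$ units per terminal node, belongs to $\F(\lfloor N/N_0\rfloor,p)$.

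The accuracy with which a linear space $V\subset\mathbb R^N$ approximates a class $\F$ is measured by
\[
\eta(V)=\sup_{f\in\F}\ \min_{f'\in V\cap[-1,1]^N}\ \frac1N\sum_{k\in U}|f_k-f'_k|.
\]
By convexity, it is enough to approximate single trees. We do this by replacing each terminal node $A$ with a subset $A'$ whose indicator lies in $V$, and taking $f'=\sum_Ac_A\one_{A'}$. The error is then at most the fraction of units that belong to no $A'$.

\subsection{Median cells}

A median split of a set of units along a variable sorts the units by that variable, breaking ties by label, and cuts the list into two parts whose sizes differ by at most one. Choose $s$ variables and a vector $r=(r_1,\ldots,r_s)$ of nonnegative integers. Apply $r_1$ rounds of median splits to $U$ along the first variable, then $r_2$ rounds along the second, and so on. The resulting sets are the cells of type $r$ and depth $|r|=r_1+\cdots+r_s$. The number of types of depth $L$ is
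\[
\Lambda(L,s)=\binom{L+s-1}{s-1}.
\]

\begin{proposition}\label{median}
Let $V$ be spanned by the indicators of all cells of depth $L$, over all sets of $s$ variables. For any population and $\F=\F(J,s)$,
\[
\dim V\leq\binom ps2^L\Lambda(L,s),\qquad \eta(V)\leq2^{s+2}J\,2^{-L}\Lambda(L,s).
\]
\end{proposition}

Proposition \ref{median} treats each terminal node separately. For deep trees we can do better by using the fact that the nodes are disjoint. Below, $C_p$ denotes constants that depend only on $p$.

\begin{proposition}\label{disjoint}
Let $b\geq\max(2,\log J)$ be an integer and let $1\leq t\leq b$. For any population and $\F=\F(J,p)$, there is a space $V$, built from the $\bx_k$, with
\[
\dim V\leq C_p\,Jt\,\{\log(Jb)\log b\}^{p-1},\qquad\eta(V)\leq4/t.
\]
\end{proposition}

These two propositions allow ties, discrete variables and any dependence among the variables. A slightly better bound holds for well-spread populations. A dyadic box is a product of intervals of the form $[i2^{-r},(i+1)2^{-r})\subset[0,1)$.

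\begin{proposition}\label{dyadic}
Suppose that the $\bx_k$ are independent draws from a density on $[0,1)^p$ bounded by $\kappa$. Let $J\leq2^L\leq N$, and let $V$ be spanned by the indicators of the dyadic boxes of volume $2^{-L}$. Then $\dim V\leq2^L\Lambda(L,p)$. For $\F=\F(J,p)$, with probability at least $1-C_p/N$,
\[
\eta(V)\leq C_p\,J\{1+\log(2^L/J)\}^{p-1}\Big(\kappa2^{-L}+\frac{\log N}N\Big).
\]
\end{proposition}

\section{Model-assisted estimation: A single weighting system}

Write $\alpha_k=I_k/\pi_k-1$ and $\gamma_{k\ell}=\E_p(\alpha_k\alpha_\ell)=\pi_{k\ell}/(\pi_k\pi_\ell)-1$, with $\pi_{kk}=\pi_k$. Let $H$ be an $N\times N$ matrix that depends on neither $S$ nor $y$. We think of $Hy$ as a population-level fit, and define
\begin{equation}\label{weights}
w_k=\frac1{\pi_k}\Big\{1-\sum_{\ell\neq k}H_{\ell k}\,\frac{I_\ell-\pi_{k\ell}/\pi_k}{\pi_\ell}\Big\},\qquad k\in S.
\end{equation}
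Each indicator $I_\ell$ is centered at its expectation given $k\in S$.

\begin{proposition}\label{identity}
Under any design, the weights (\ref{weights}) are design-unbiased for every $y$. Moreover,
\begin{equation}\label{decomp}
\widehat t_w-t_y=\alpha^\top e+\alpha^\top z-(Q-\E_pQ),
\end{equation}
where
\[
e=y-Hy,\qquad z_k=y_k\Big(H_{kk}+\sum_{\ell\neq k}H_{\ell k}\gamma_{k\ell}\Big),\qquad Q=\sum_{k\neq\ell}y_kH_{\ell k}\alpha_k\alpha_\ell.
\]
\end{proposition}

\begin{proof}
The fraction in the sum in (\ref{weights}) equals $\alpha_\ell-\gamma_{k\ell}$. Hence
\[
\widehat t_w-t_y=\alpha^\top y-\sum_{k\neq\ell}y_kH_{\ell k}(1+\alpha_k)(\alpha_\ell-\gamma_{k\ell}).
\]
Substituting $(1+\alpha_k)(\alpha_\ell-\gamma_{k\ell})=\alpha_\ell+(\alpha_k\alpha_\ell-\gamma_{k\ell})-\alpha_k\gamma_{k\ell}$ gives (\ref{decomp}). All its terms have mean zero.
\end{proof}

\subsection{Simple random sampling}

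Throughout, simple random sampling is without replacement and $N\geq4$. Under this design we take for $H$ a least squares projection.

\begin{proposition}\label{srs}
Let $\F\subset[-1,1]^N$, let $V$ contain the constant vector $\one$, and let $H$ be the orthogonal projection onto $V$. Under simple random sampling, the weights (\ref{weights}) satisfy
\[
\Reg(w)\leq8\,\eta(V)+64\,\frac{\dim V}n.
\]
\end{proposition}

No condition on leverages is needed. Both terms enter linearly, and this is what leads to the optimal rate.

\subsection{Unequal probability sampling}\label{general}

For other designs, the fit should minimize the design variance, as in Montanari (1987). We add a ridge penalty and leave units of high leverage out of the basis. Let $G=(n/N)(\gamma_{k\ell})_{k,\ell\in U}$, so that $\sigma^2(a)=a^\top Ga/N$. Choose $\zeta\in\{1,\log n\}$ and put $\varepsilon=(\zeta\dim V/n)^{1/6}$. Take a matrix whose columns form an orthonormal basis of $V$, and replace by zero each row whose squared norm exceeds $\varepsilon^4n/(\zeta N)$. Call the result $\Phi$, and define
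\begin{equation}\label{ridge}
H=\Phi\,(\Phi^\top G\Phi+\varepsilon\,\mathrm{Id})^{-1}\Phi^\top G.
\end{equation}
The variance of $\widehat t_w$ is estimated by
\begin{equation}\label{varest}
\widehat\V=\sum_{k\in S}\sum_{\ell\in S}\frac{\gamma_{k\ell}}{\pi_{k\ell}}\,\widehat e_k\widehat e_\ell,\qquad\widehat e_k=y_k-\sum_{\ell\in S}\frac{H_{k\ell}y_\ell}{\pi_\ell}.
\end{equation}

\section{Asymptotic properties}

Limits are taken along a sequence of populations and designs with $n\to\infty$. The quantities $N$ and $J$ vary along the sequence, and so do $p$ and $s$ unless they are said to be fixed.

\subsubsection*{Assumptions: lower bounds}

\hyp{1}{The design is simple random sampling and $\limsup n/N<1$.}
\hyp{2}{The $\bx_k$ are independent draws from a density on $[0,1)^p$ that is bounded by a fixed constant $\kappa$.}

We refer to probability under (H2) as $\xi$-probability. Strictly increasing transformations of the variables leave $\F(J,s)$ unchanged, so it suffices that (H2) hold after such transformations.

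\subsubsection*{Assumptions: unequal probability sampling}

\hyp{3}{The design is strongly Rayleigh; that is, the polynomial $\E_p\prod_{k\in S}z_k$ does not vanish when all the complex numbers $z_k$ have positive imaginary part. Also, $\min_k\pi_k\geq\lambda n/N$ for a fixed $\lambda>0$.}
\hyp{4}{For all $k\neq\ell$, $\pi_{k\ell}\geq\lambda\pi_k\pi_\ell$.}
\hyp{5}{The standardized Horvitz--Thompson estimator of $\sum_Ue_k$ is asymptotically normal for every nonrandom sequence with $\max_k|e_k|=o(\sqrt n)$ and $\liminf\sigma^2(e)>0$.}

Poisson, simple random, conditional Poisson and Sampford sampling are strongly Rayleigh (Borcea et al., 2009; Br\"and\'en and Jonasson, 2012). So are their stratified versions, with any number of strata. Given the bound on $\pi_k$, (H5) holds for Poisson sampling by Lindeberg's theorem and for simple random sampling by H\'ajek (1960). The sampling fraction may tend to zero.

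\subsection{The optimal rate}

The first result is a finite-sample bound that holds in every population.

\begin{result}\label{upper}
Let $\F=\F(J,p)$ and $n_0=n/J\geq3$. Under simple random sampling, for any $\bx_1,\ldots,\bx_N$, there is a design-unbiased weighting system of the form (\ref{weights}) with
\[
\Reg(w)\leq C_p\,r_n,\qquad r_n=\left\{\frac{(\log n\,\log n_0)^{p-1}}{n_0}\right\}^{1/2}.
\]
\end{result}

Suppose that $r_n\to0$, and take any estimator that is asymptotically equivalent to (\ref{dif}) for some $f\in\F$. Its asymptotic variance is then at least that of $\widehat t_w$. This applies to the RF estimator of Dagdoug et al.\ (2023) whenever their equivalence result holds with a population forest in $\F$.

The next result identifies the order of $\Reg^*$. Its lower bounds apply to all weighting systems, whether biased or not.

\begin{result}\label{sharp}
Assume (H1) and (H2). Let $p$ be fixed, $\F=\F(J,p)$ and $3^p\leq J\leq n/3$. Put
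\[
\mu_n=\frac{(\log n)^{p-1}}{n_0},\qquad r_n^*=\min\Big[1,\ \big\{\mu_n\log^{p-1}(2+1/\mu_n)\big\}^{1/2}\Big].
\]
\begin{enumerate}[i)]
\item For every $\delta>0$ there are constants $c,C>0$ such that, for large $n$,
\[
c\,r_n^*\leq\Reg^*\leq C\,r_n^*\qquad\text{with $\xi$-probability at least }1-\delta.
\]
In particular, $\Reg^*\to0$ in $\xi$-probability if and only if $n_0/(\log n)^{p-1}\to\infty$.
\item If $n_0/(\log n)^{p-1}\to0$, then $\Reg^*-(1-n/N)\to0$ in $\xi$-probability.
\end{enumerate}
\end{result}

If $n_0\geq(\log n)^{p-1+c}$ for a fixed $c>0$, then $r_n^*$ and $r_n$ have the same order. In this range, $r_n$ is therefore the exact order of the largest value of $\Reg^*$ over all populations. The Horvitz--Thompson weights have regret at most $(N-n)/(N-1)$. Part ii) thus says that, below the threshold, no weighting system has asymptotically smaller regret than weights that ignore the auxiliary information.

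\begin{remark}
If $\F$ contains only the trees on one known partition with $J$ nodes, Proposition \ref{srs} gives a regret of at most $64/n_0$. Serving all partitions with the same weights replaces $1/n_0$ by its square root, up to logarithms. Linear smoothers of functions of bounded variation show a similar square root (Donoho and Johnstone, 1998).
\end{remark}

\subsection{A growing number of auxiliary variables}

\begin{result}\label{highdim}
Let $\F=\F(J,s)$, where $p$ and $s$ may grow.
\begin{enumerate}[i)]
\item Under simple random sampling, in any population, there are design-unbiased weights with
\[
\Reg(w)\leq C\,\Lambda(\lfloor\log_2n\rfloor,s)\left\{\frac{2^s}{n_0}\binom ps\right\}^{1/2},
\]
where $C$ is an absolute constant.
\item Assume (H1) and (H2), and suppose that $L=\lfloor\log_2J\rfloor-s\geq0$. If $\binom ps2^L\Lambda(L,s)/n\to\infty$, then $\Reg^*-(1-n/N)\to0$ in $\xi$-probability.
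\item Assume (H1) and (H2). Let $s=p$ and $J=\lfloor n^{1-\theta}\rfloor$, with $\theta\in(0,1)$ fixed. There are constants $0<c_1<c_2$, depending only on $\theta$, such that $\Reg^*\to0$ if $p\leq c_1\log n$, while $\Reg^*-(1-n/N)\to0$ in $\xi$-probability if $p\geq c_2\log n$.
\end{enumerate}
\end{result}

For a fixed interaction order $s$, parts i) and ii) place the critical node size at $p^s$, up to a power of $\log n$. Part iii) shows at which dimension unrestricted forests start to require weights that depend on the survey variable.

\subsection{General designs and variance estimation}

\begin{result}\label{inference}
Assume (H3). Let $V$ contain $\one$ and satisfy $\varrho_n=\eta(V)+\dim V/n\to0$. Such spaces exist in every population if $p$ is fixed and $r_n\to0$, or if the bound in Result \ref{highdim} i) tends to zero. Define $w$ by (\ref{weights}) and (\ref{ridge}) with $\zeta=1$.
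\begin{enumerate}[i)]
\item The weights are design-unbiased and $\Reg(w)=O(\varrho_n^{1/6})$.
\item Under (H4), $(n/N^2)\,\E_p|\widehat\V-\V_p(\widehat t_w)|\to0$, uniformly over $y\in[-1,1]^N$.
\item Under (H4) and (H5), for any sequence $y\in[-1,1]^N$ with $\liminf(n/N^2)\V_p(\widehat t_w)>0$,
\[
\frac{\widehat t_w-t_y}{\sqrt{\widehat\V}}\xrightarrow{\ \mathcal L\ }\mathcal N(0,1).
\]
\item If $\varrho_n\log n\to0$ and $\zeta=\log n$ is used instead, then i)--iii) hold with $\varrho_n\log n$ in place of $\varrho_n$. In addition, $\max_{k\in S}|\pi_kw_k-1|\to0$ in design probability.
\end{enumerate}
\end{result}

In case iv), all the weights are positive and close to the design weights with probability tending to one.

\section{Final remarks}

A forest gains precision by adapting its partitions to the survey variable. For estimating totals with a fixed number of auxiliary variables, this adaptation is asymptotically unnecessary once the terminal nodes reach a suitable polylogarithmic size. A regression on the cells of median trees gives the same gain to every bounded variable, through one set of unbiased weights. The lower bounds show where this stops being possible.

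The results have limits. The constants grow quickly with $p$, and we have not studied the weights numerically, so we make no claim about the sample sizes at which they become competitive. The exact rate and the lower bounds are proved for simple random sampling. The inference results concern the regularized matrix (\ref{ridge}), for which we prove only a slower rate. Finally, for arbitrary populations, Result \ref{upper} gives vanishing regret when $n_0/(\log n\,\log\log n)^{p-1}\to\infty$. Under (H2) the iterated logarithm can be removed, and we do not know whether this is so in general.

\section*{Appendix}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. Constants may change from line to line.

\subsection*{Approximation}

The first lemma applies to median splits of a finite set and to midpoint splits of a dyadic box. Cells, types and depths are defined as in Section 2.2.

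\begin{lemma}\label{cells}
Let a set $W$ be split recursively, in such a way that after a split along $x_j$ no value of $x_j$ in the first part exceeds a value in the second. Let $A$ be a box that restricts only $x_1,\ldots,x_s$. There is a disjoint union $A'\subset A\cap W$ of cells of depth at most $L$ such that $(A\cap W)\setminus A'$ is covered by at most $2^{s+1}\Lambda(L,s)$ cells of depth $L$, each with at least two elements.
\end{lemma}

\begin{proof}
Let $A_j$ be the $j$th side of $A$. We examine cells in stages, starting with $W$ at stage 1. At stage $j$, a cell is discarded if none of its elements has $x_j\in A_j$. Otherwise, it is \emph{passed} if all of them do, and \emph{mixed} if not. A passed cell goes to stage $j+1$, or into $A'$ if $j=s$. A mixed cell of depth $L$ is set aside. Any other mixed cell is split along $x_j$, and both parts are examined at stage $j$. The cells set aside cover $(A\cap W)\setminus A'$, and each has at least two elements.

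Fix a cell entering stage $j$, and consider its descendants after $r_j$ rounds of splits. They are ordered along $x_j$, so at most two are mixed, one at each end of $A_j$. At most two are examined and passed, because a mixed parent has at most one passed child. By induction on $j$, at most $2^j$ cells of type $(r_1,\ldots,r_j,0,\ldots,0)$ are mixed at stage $j$. The number of cells set aside is thus at most $\sum_{j\leq s}2^j\Lambda(L,j)\leq2^{s+1}\Lambda(L,s)$.
\end{proof}

\pf{Proposition \ref{median}}
Each type of depth $L$ has at most $2^L$ cells, which gives the dimension bound. A cell of smaller depth is a disjoint union of cells of depth $L$, obtained by further splits along the last variable. Its indicator therefore lies in $V$.

For any finite set $W$, a median cell of depth $L$ has at most $\lceil|W|2^{-L}\rceil$ elements. If it has two or more, this number is at most $2|W|2^{-L}$. Lemma \ref{cells} gives
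\begin{equation}\label{onebox}
|(A\cap W)\setminus A'|\leq2^{s+2}\Lambda(L,s)\,2^{-L}|W|.
\end{equation}
Take $W=U$ and sum over the terminal nodes.\qed

\pf{Proposition \ref{disjoint}}
If $J\geq N$, take $V=\mathbb R^N$. Suppose that $J<N$. Replace $x_{kj}$ by $(\text{rank}-1)/N$, with ties broken by label. The terminal nodes that contain units become disjoint half-open boxes in $[0,1)^p$, with endpoints that are multiples of $1/N$. Indeed, two disjoint boxes have disjoint sides in some coordinate, and those sides contain disjoint sets of ranks.

\emph{The space.} Put $h=\lceil\log(Jb)/\log b\rceil$. Then $h\leq2\log(Jb)/\log b$ and $h\leq3b$. A \emph{column} is a set $B_1\times\cdots\times B_{p-1}\times[0,1)$, where each $B_j$ is a $b$-adic interval of length $b^{-i}$ for some $0\leq i<h$. Each unit lies in $h^{p-1}$ columns. Sort the units of each column by the last coordinate, and cut the list into consecutive \emph{blocks} of $m=\lceil(hb)^{p-1}N/J\rceil$ units. The last block may be smaller.

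Let $a=N/(Jt)$. For a block $W$ with $q=|W|/a>1$, take the smallest $L$ for which (\ref{onebox}), with $s=p$, is at most $a$. Include in $V$ the indicators of the median cells of $W$ of depth $L$. Their number is at most $2^L\Lambda(L,p)\leq C_p\,q\log^{2p-2}(2q)$. A block with $q\leq1$ contributes no vector. In both cases, the intersection of any box with $W$ becomes a set with indicator in $V$ after at most $a$ units are removed.

We have $q\leq2(hb)^{p-1}t$, so $\log(2q)\leq C_p\log b$. The sum of $q$ over all blocks is $h^{p-1}Jt$. Hence $\dim V\leq C_pJt\,h^{p-1}(\log b)^{2p-2}$, which gives the stated bound.

\emph{The error.} Fix a tree. For each terminal node $A$ and each $j<p$, let $B_j$ be the smallest $b$-adic interval that contains the side $A_j$. If some $B_j$ has length at most $b^{-h}$, then $A$ holds at most $Nb^{-h}\leq N/(Jb)$ units. Dropping all such nodes loses at most $N/b$ units.

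Every other node is assigned to the column defined by its $B_j$. By minimality, $A_j$ contains one of the $b-1$ points that divide $B_j$ into equal parts. Choose one such point for each $j<p$. Two nodes with the same column and the same chosen points overlap in each of the first $p-1$ coordinates. Since the nodes are disjoint, their last sides are disjoint. Let $m_A$ be the number of units of the column of $A$ whose last coordinate lies in $A_p$. It follows that
\[
\sum_Am_A\leq b^{p-1}\sum_{\text{columns}}(\text{number of units in the column})=(hb)^{p-1}N\leq mJ.
\]
The node $A$ meets at most $2+m_A/m$ blocks of its column. There are thus at most $3J$ pairs of a node and such a block, and each pair loses at most $a$ units. The total loss is at most $N/b+3N/t\leq4N/t$.\qed

\pf{Proposition \ref{dyadic}}
There are $2^L\Lambda(L,p)\leq C_pN^2$ dyadic boxes of volume $2^{-L}$. A binomial variable $X$ satisfies $\mathbb P(X\geq2\E X+x)\leq e^{-x}$. So, with probability at least $1-C_p/N$, each of these boxes holds at most $2\kappa N2^{-L}+3\log N$ units.

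Let $A\subset[0,1)^p$ be a terminal node of volume $v_A>0$. Choose $r_j$ so that its $j$th side has length in $(2^{-r_j-1},2^{-r_j}]$. Then $A$ meets at most $2^p$ dyadic boxes with sides $2^{-r_j}$. If $|r|\geq L$, each of them lies in a dyadic box of volume $2^{-L}$, and we take $A'=\emptyset$. Otherwise, apply Lemma \ref{cells} to each of them, with midpoint splits and depth $L-|r|\leq p+\log_2(2^Lv_A)$. In both cases, the number of dyadic boxes of volume $2^{-L}$ needed to cover $A\setminus A'$ is at most
\[
C_p\{1+\log_+(2^Lv_A)\}^{p-1}\leq C_p\big[\{1+\log(2^L/J)\}^{p-1}+Jv_A\big].
\]
Sum over the nodes and use $\sum_Av_A=1$.\qed

\subsection*{Moments under strongly Rayleigh designs}

We use two published facts.
\begin{enumerate}[(a)]
\item A strongly Rayleigh design is negatively associated, and it remains strongly Rayleigh after conditioning on some of the indicators. It is also the restriction to $U$ of a fixed-size strongly Rayleigh design on a larger set (Borcea et al., 2009; see Theorems 4.2 and 4.9).
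\item Take a strongly Rayleigh design of fixed size $d$. Consider the Markov chain that deletes a uniformly chosen unit of $S$, and then redraws $S$ from the design, conditionally on containing the remaining units. This chain has spectral gap at least $1/d$. This is Theorem 1.1 of Anari et al.\ (2024), which holds for the larger class of strongly log-concave distributions.
\end{enumerate}

\begin{lemma}\label{moments}
Under a strongly Rayleigh design, $\sum_\ell|\pi_{k\ell}-\pi_k\pi_\ell|\leq2\pi_k$ for all $k$. For any real coefficients and any $T\subset U$ with $\mathbb P(T\subset S)>0$,
\begin{align}
\E_p\Big\{\Big(\sum_{\ell\notin T}c_\ell\alpha_\ell\Big)^2\,\Big|\,T\subset S\Big\}&\leq(2+|T|)\sum_{\ell\notin T}\frac{c_\ell^2}{\pi_\ell},\label{lin}\\
\V_p\Big(\sum_{k\neq\ell}q_{k\ell}\alpha_k\alpha_\ell\Big)&\leq12\sum_{k\neq\ell}\frac{q_{k\ell}^2}{\pi_k\pi_\ell}.\label{quad}
\end{align}
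\end{lemma}

\begin{proof}
By (a), we may assume that the size is fixed at $d$, giving zero coefficients to the added units. The covariances of $I_k$ with the other indicators are nonpositive and sum to $-\pi_k(1-\pi_k)$. This proves the first claim. It implies $\V_p(\sum a_\ell I_\ell)\leq2\sum\pi_\ell a_\ell^2$.

For $\ell\notin T$, let $d_\ell=\pi_\ell-\mathbb P(\ell\in S\mid T\subset S)$. Negative association gives $0\leq d_\ell\leq\pi_\ell$, and the fixed size gives $\sum d_\ell\leq|T|$. Applying the variance bound to the conditional design shows that the conditional variance in (\ref{lin}) is at most $2\sum c_\ell^2/\pi_\ell$. By the Cauchy--Schwarz inequality, the squared conditional mean $(\sum c_\ell d_\ell/\pi_\ell)^2$ is at most $|T|\sum c_\ell^2/\pi_\ell$. This proves (\ref{lin}).

For (\ref{quad}), we may take $q$ symmetric, since symmetrizing does not increase the right-hand side. View the quadratic form as a function $F$ defined on all sets of units, and let $S^-$ be $S$ without a uniformly chosen unit. The Dirichlet form of the chain in (b) is $\E\,\V\{F(S)\mid S^-\}$, which is at most $\E\{F(S)-F(S^-)\}^2$. Therefore,
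\[
\V_p(F)\leq\E_p\sum_{k\in S}\{F(S)-F(S\setminus\{k\})\}^2=\sum_k\frac4{\pi_k}\E_p\Big\{\Big(\sum_{\ell\neq k}q_{k\ell}\alpha_\ell\Big)^2\,\Big|\,k\in S\Big\}.
\]
Apply (\ref{lin}) with $T=\{k\}$.
\end{proof}

Under (H3), the first claim shows that the absolute row sums of $G$, and hence $\|G\|$, are at most $2/\lambda$. So, for $y,f,f'\in[-1,1]^N$,
\begin{equation}\label{lip}
\sigma^2(y-f')-\sigma^2(y-f)=\frac{(f-f')^\top G(2y-f-f')}N\leq\frac8{\lambda N}\sum_k|f_k-f'_k|.
\end{equation}
Simple random sampling satisfies (H3) with $\lambda=1$.

\subsection*{Upper bounds}

\pf{Proposition \ref{srs}}
Let $D=\dim V$ and $\vartheta=(N-n)/(N-1)\leq1$. Here $\sigma^2(a)=\vartheta\|a-\bar a\one\|^2/N$, where $\bar a$ is the population mean of $a$, and $\gamma_{k\ell}=\gamma=-\vartheta/n$ for $k\neq\ell$. As $H\one=\one$, we have $z_k=y_k\{H_{kk}+\gamma(1-H_{kk})\}$. Thus $|z_k|\leq1$ and $\sum|z_k|\leq D+N/n$.

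\emph{The linear part of (\ref{decomp}).} Fix $f\in\F$, and let $f'\in V\cap[-1,1]^N$ be its best approximation. Let $g$ be $y-f'$ minus its mean, so that $|g_k|\leq4$ and $e=g-Hg$. Then
\[
\|e+z\|^2=\|g\|^2-\|Hg+z\|^2+2g^\top z+2\|z\|^2\leq\|g\|^2+10\sum_k|z_k|.
\]
Together with (\ref{lip}), this gives $\sigma^2(e+z)\leq\sigma^2(y-f)+8\eta(V)+10(D+1)/n$.

\emph{The quadratic part.} Since $\sum_{k,\ell}H_{k\ell}^2=D$, (\ref{quad}) gives $(n/N^2)\V_p(Q)\leq12D/n$.

\emph{Their covariance.} Let $a$ be $e+z$ minus its mean. Then $\alpha^\top(e+z)=\alpha^\top a$, because $\alpha^\top\one=0$, and $\|a\|\leq2\sqrt N$. For distinct $j,k,\ell$, put $m_2=\E_p(\alpha_k^2\alpha_\ell)$ and $m_3=\E_p(\alpha_j\alpha_k\alpha_\ell)$. The identity $\alpha_k^2=(N/n-2)\alpha_k+N/n-1$ gives $m_2=(N/n-2)\gamma$. The identity $\alpha^\top\one=0$ gives $2m_2+(N-2)m_3=0$. Hence $|m_2-m_3|\leq2N/n^2$. Since $\sum a_k=0$,
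\[
\E_p(Q\,\alpha^\top a)=(m_2-m_3)\sum_{k\neq\ell}y_kH_{k\ell}(a_k+a_\ell).
\]
The sum equals $y^\top Ha+\sum_k(1-2H_{kk})y_ka_k$, which is at most $4N$ in absolute value. The covariance therefore adds at most $16/n$ to the normalized variance. Adding the three bounds and using $D\geq1$ completes the proof.\qed

\pf{Result \ref{highdim} i)}
If $2^s\binom psJ>n$, the Horvitz--Thompson weights ($H=0$) suffice. Otherwise, $x=\{2^sJn/\binom ps\}^{1/2}$ lies in $[1,n]$. Take $L=\lfloor\log_2x\rfloor$ in Proposition \ref{median}. Both $\eta(V)$ and $\dim V/n$ are then at most a constant times the stated bound. Apply Proposition \ref{srs}.\qed

\pf{Result \ref{upper}}
The case $p=1$ follows from Result \ref{highdim} i). If $r_n\geq1$, take $H=0$. Suppose now that $p\geq2$ and $r_n<1$, which implies $n_0>\log n$. Apply Proposition \ref{disjoint} with $b=\lceil n_0\rceil$ and $t=1/r_n\leq\sqrt{n_0}$, and add $\one$ to the space. Since $Jb\leq2n$, we obtain $\eta(V)\leq4r_n$ and $\dim V/n\leq C_p\,t\,r_n^2=C_p\,r_n$. Apply Proposition \ref{srs}.\qed

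\subsection*{Lower bounds}

The next lemma rests on a simple conflict. Weights that do little harm on pure noise must be close to the design weights, and such weights cannot balance too many directions.

\begin{lemma}\label{lower}
Assume simple random sampling and $0\in\F\subset[-1,1]^N$. Let $f$ be a random element of $\F$. Let $K$ be a matrix such that $K$ and $\E(ff^\top)-K$ are positive semidefinite, $K_{kk}=\tau>0$ for all $k$, and $\sum_{k\neq\ell}K_{k\ell}^2\leq\tau^2N^2/m$. Then every weighting system with finite regret $\rho$ satisfies
\begin{equation}\label{lowerineq}
\rho\geq\tau\Big\{1-\frac nN-\frac1{\sqrt m}-2\sqrt{\frac\rho n}-2\sqrt{\frac{6\rho n+3}m}\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Delta_k=w_k-N/n$ for $k\in S$, and $\Delta_k=0$ otherwise. Then $\widehat t_w-t_y=(\alpha+\Delta)^\top y$. For a random variable $X$, write $\langle X\rangle=(n/N^2)\E_pX$. We test (\ref{regret}) on three kinds of survey variables.

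First, $y=\one$ gives $\langle(\one^\top\Delta)^2\rangle\leq\rho$. Since $\alpha^\top\Delta=(N/n-1)\one^\top\Delta$, it follows that $|\langle\alpha^\top\Delta\rangle|\leq\sqrt{\rho/n}$.

Second, average over vectors $y$ of independent random signs, using $0\in\F$. This gives $\langle\|\alpha+\Delta\|^2\rangle\leq\langle\|\alpha\|^2\rangle+\rho$. Hence
\[
\langle\|\Delta\|^2\rangle\leq\rho+2\sqrt{\rho/n}\leq2\rho+1/n.
\]

Third, the benchmark is zero for $y=f$. Averaging over $f$ gives
\begin{equation}\label{third}
\rho\geq\langle(\alpha+\Delta)^\top K(\alpha+\Delta)\rangle\geq\langle\alpha^\top K\alpha\rangle+2\langle\alpha^\top K\Delta\rangle.
\end{equation}
As $\gamma_{kk}=N/n-1$ and $|\gamma_{k\ell}|\leq1/n$ for $k\neq\ell$, we have $\langle\alpha^\top K\alpha\rangle\geq\tau(1-n/N-m^{-1/2})$. Next, $\alpha^\top K\Delta=\tau\alpha^\top\Delta+\sum_{k\in S}\Delta_kZ_k$, where $Z_k=\sum_{\ell\neq k}K_{k\ell}\alpha_\ell$. By (\ref{lin}), $\langle\sum_{k\in S}Z_k^2\rangle\leq3\tau^2n/m$. The Cauchy--Schwarz inequality now gives
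\[
|\langle\alpha^\top K\Delta\rangle|\leq\tau\sqrt{\rho/n}+\tau\sqrt{(6\rho n+3)/m}.
\]
Substitute these bounds in (\ref{third}).
\end{proof}

We apply the lemma with $K_{k\ell}=K(\bx_k,\bx_\ell)$, for a kernel on $[0,1)^p$ with $K(\bx,\bx)=\tau$. Put $m_0=\tau^2/\iint K^2$, where the integral is with respect to Lebesgue measure. Under (H2), the $\xi$-expectation of $\sum_{k\neq\ell}K_{k\ell}^2$ is at most $\kappa^2\tau^2N^2/m_0$. By Markov's inequality, the lemma applies with
\begin{equation}\label{markov}
m=\delta m_0/\kappa^2,\qquad\text{with $\xi$-probability at least }1-\delta.
\end{equation}

\pf{Result \ref{highdim} ii) and iii)}
Choose uniformly a set of $s$ variables and a type $r$ of depth $L$. For each dyadic box $B$ with sides $2^{-r_j}$ in these variables, let $\chi_B$ be the product of $s$ factors, one per chosen variable. Each factor is $1$ on the left half of the side, $-1$ on the right half and $0$ elsewhere. Set $f=\sum_B\pm\chi_B$, with independent random signs. This is a tree with $2^{L+s}\leq J$ terminal nodes and values $\pm1$.

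Let $K(\bx,\bx')=\E f(\bx)f(\bx')$, so that $\tau=1$. Over all choices of variables and types, there are $M=\binom ps2^L\Lambda(L,s)$ functions $\chi_B$. They are orthogonal in $L^2([0,1)^p)$, with squared norm $2^{-L}$. So $K$ has $M$ nonzero eigenvalues, all equal to $1/M$, and $m_0=M$. If $M/n\to\infty$, then (\ref{lowerineq}) and (\ref{markov}) show that every regret $\rho\leq1$ is at least $1-n/N-o(1)$, with $\xi$-probability at least $1-\delta$. Here $\delta$ is arbitrary. Since $\Reg^*\leq(N-n)/(N-1)$, part ii) follows.

For iii), use $\Lambda(L,p)\leq\binom{L+p}p\leq\{e(1+L/p)\}^p$. If $p\leq c_1\log n$ with $c_1$ small enough, then $2^{p/2}\Lambda(\lfloor\log_2n\rfloor,p)\leq n^{\theta/4}$, and i) gives $\Reg^*\to0$. If $p\geq2^{3/(1-\theta)}\log_2n$, put $s'=\lfloor\log_2J\rfloor$. Then $\binom p{s'}\geq(p/s')^{s'}\geq n^2$ for large $n$, so ii) applies to $\F(J,s')$. Enlarging the class to $\F(J,p)$ cannot decrease the regret.\qed

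\pf{Result \ref{sharp}}
For ii), the hypothesis implies $\log J\sim\log n$. So $2^L\Lambda(L,p)/n$, with $L=\lfloor\log_2J\rfloor-p$, has the order of $\mu_n$, which tends to infinity. Apply Result \ref{highdim} ii).

For i), write $\mu=\mu_n$, $\psi=\log(2+1/\mu)$ and $t=(\psi^{p-1}/\mu)^{1/2}$. When $\mu\leq1$, we have $t\geq1$ and
\begin{equation}\label{orders}
1+\log t\asymp\psi,\qquad\mu t=\psi^{p-1}/t\asymp r_n^*,\qquad Jt=\frac{n\,\mu t}{(\log n)^{p-1}},\qquad\log(Jt)\asymp\log n,
\end{equation}
where $\asymp$ denotes equality up to constant factors. The last relation uses $Jt\geq J/\sqrt\mu\geq\sqrt n/(\log n)^{(p-1)/2}$.

\emph{Upper bound.} If $\mu>1$, use $\Reg^*\leq1$. If $p=1$, use Result \ref{upper}. Otherwise, take $L=\lceil\log_2(Jt)\rceil$ in Proposition \ref{dyadic}. By (\ref{orders}), $2^L\leq Cn/\log n\leq CN/\log N$. Hence $\dim V/n\leq C\mu t$ and, with $\xi$-probability tending to one, $\eta(V)\leq C\psi^{p-1}/t$. Apply Proposition \ref{srs}.

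\emph{Lower bound: a random tree.} Now let $L=\lfloor\log_2(J/3^p)\rfloor$. Choose a type $r$ of depth $L$ uniformly, and put $q_j=2^{r_j+1}$. View $[0,1)$ as a circle, cut the $j$th coordinate into $q_j$ equal arcs, and rotate the coordinates independently and uniformly. Let $f$ take independent random signs on the cells of this grid. On $[0,1)^p$, $f$ is a tree with at most $\prod_j(q_j+1)\leq3^p2^L\leq J$ terminal nodes.

Given $r$, its covariance is $\prod_j\{1-q_j\,\mathrm{dist}(x_j,x_j')\}_+$, with the distance taken on the circle. The Fourier coefficient of this function at $\omega\in\mathbb Z^p$ is $\prod_j\nu_{q_j}(\omega_j)$, where
\[
\nu_q(0)=\frac1q,\qquad\nu_q(\omega)=\frac{q\sin^2(\pi\omega/q)}{\pi^2\omega^2}\quad(\omega\neq0).
\]
For $i\geq0$, the set $\Omega_{q,i}=\{\omega:\,q2^{i-1}\leq|\omega|<q2^i\}$ has $q2^i$ elements, and $\sin^2(\pi\omega/q)$ has average at least $1/2$ on it. Therefore,
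\begin{equation}\label{fejer}
\sum_{\omega\in\Omega_{q,i}}\nu_q(\omega)\geq\frac{2^{-i}}{20},\qquad\max_{\omega\in\Omega_{q,i}}\nu_q(\omega)\leq\frac{4^{-i}}q.
\end{equation}

\emph{Lower bound: the kernel.} Fix an integer $L'\geq0$. For each $r$, keep only the frequencies in the sets $\prod_j\Omega_{q_j,i_j}$ with $i_1+\cdots+i_p=L'$. Then average over $r$. This defines a kernel $K(\bx,\bx')=\sum_\omega c_\omega\cos\{2\pi\omega^\top(\bx-\bx')\}$. Both the kept and the deleted coefficients are nonnegative, so the semidefiniteness conditions of Lemma \ref{lower} hold. By (\ref{fejer}),
\[
\tau=\sum_\omega c_\omega\geq20^{-p}\,2^{-L'}\Lambda(L',p).
\]
A kept frequency determines $r_j+i_j=\lfloor\log_2|\omega_j|\rfloor$ for every $j$. It is thus kept for at most $\min\{\Lambda(L,p),\Lambda(L',p)\}$ types $r$, and each of them contributes at most $4^{-L'}2^{-L-p}/\Lambda(L,p)$ to $c_\omega$. By Parseval's identity,
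\[
m_0=\frac{\tau^2}{\sum_\omega c_\omega^2}\geq\frac\tau{\max_\omega c_\omega}\geq10^{-p}\,2^{L+L'}\max\{\Lambda(L,p),\Lambda(L',p)\}.
\]

If $\mu\leq1$, take $L'=\lfloor\log_2t\rfloor$. Then (\ref{orders}) gives $\tau\geq c\,r_n^*$ and $m_0\geq c\,Jt(\log n)^{p-1}\geq c\,n\,r_n^*$. If $\mu>1$, take $L'=0$. Then $\tau\geq c$ and $m_0\geq c\,n$, because $J>n/(\log n)^{p-1}$. In both cases $m_0\to\infty$.

Take $m$ as in (\ref{markov}), with $\delta/2$ in place of $\delta$. By (H1), there is $c'>0$ such that, for large $n$, the expression in braces in (\ref{lowerineq}) is at least $c'$ whenever $\rho\leq\min(1,c'm/n)$. Every weighting system therefore has $\rho\geq\min(1,\,c'm/n,\,c'\tau)\geq c\,r_n^*$.\qed

\subsection*{General designs}

\pf{Result \ref{inference}}
The spaces used for Results \ref{upper} and \ref{highdim} i) depend on the design only through $n$, which proves the existence claim. We treat both values of $\zeta$ together. We have $\varepsilon\to0$ and $n\varepsilon^6\geq1$. Constants depend only on $\lambda$.

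\emph{The matrix $H$.} Let $\phi_k^\top$ be the $k$th row of $\Phi$, and let $B=(\Phi^\top G\Phi+\varepsilon\,\mathrm{Id})^{-1}$. Then $\|\Phi\|\leq1$ and $\|B\|\leq1/\varepsilon$. The $k$th row of $H$ is $(G\Phi B\phi_k)^\top$, and its $k$th column is $\Phi B\sum_\ell G_{\ell k}\phi_\ell$. The absolute row sums of $G$ are bounded and $\|\phi_k\|^2\leq\varepsilon^4n/(\zeta N)$. Hence
\begin{equation}\label{Hbounds}
\sum_\ell(H_{k\ell}^2+H_{\ell k}^2)\leq\frac{C\varepsilon^2n}{\zeta N},\qquad|H_{k\ell}|\leq\frac{C\varepsilon^3n}{\zeta N}.
\end{equation}
Also, $Hy=\Phi\beta_y$, where $\beta_y$ minimizes $\sigma^2(y-\Phi\beta)+\varepsilon\|\beta\|^2/N$. Comparison with $\beta=0$ gives $\sigma^2(e)\leq C$ and $\|\beta_y\|^2\leq CN/\varepsilon$. It follows that
\begin{equation}\label{ebounds}
\|e\|^2\leq CN/\varepsilon,\qquad\max_ke_k^2\leq C\varepsilon^3n.
\end{equation}

\emph{Part i).} The squared row norms of an orthonormal basis of $V$ sum to $\dim V$. So at most $\varepsilon^2N$ rows were replaced by zero. Let $f\in\F$, and let $\beta$ be the coordinates of its best approximation $f'\in V\cap[-1,1]^N$. Then $\|\beta\|^2\leq N$, and $\Phi\beta$ is $f'$ with at most $\varepsilon^2N$ entries replaced by zero. By (\ref{lip}) and the definition of $\beta_y$,
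\[
\sigma^2(e)\leq\sigma^2(y-f)+C\{\eta(V)+\varepsilon\}.
\]
By (\ref{Hbounds}), $|z_k|\leq C\varepsilon^3$. By (\ref{quad}) and (\ref{Hbounds}), $\V_p(Q)\leq C\varepsilon^2N^2/n$. So (\ref{decomp}) gives
\begin{equation}\label{linear}
\frac n{N^2}\,\E_p(\widehat t_w-t_y-\alpha^\top e)^2\leq C\varepsilon^2,\qquad\Big|\frac n{N^2}\V_p(\widehat t_w)-\sigma^2(e)\Big|\leq C\varepsilon.
\end{equation}
This proves i).

\emph{Part ii).} Let $\widetilde\V$ be (\ref{varest}) with $e$ in place of $\widehat e$. It is unbiased for $(N^2/n)\sigma^2(e)$. We have $\widehat e_k-e_k=-\sum_jH_{kj}y_j\alpha_j$. Condition on $k,\ell\in S$, where $k=\ell$ is allowed. By (\ref{Hbounds}), the terms with $j\in\{k,\ell\}$ are at most $C\varepsilon^3$ in absolute value. Applying (\ref{lin}) to the other terms gives $\E_p\{(\widehat e_k-e_k)^2\mid k,\ell\in S\}\leq C\varepsilon^2$. With (\ref{ebounds}), we get
\[
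\E_p|\widehat\V-\widetilde\V|\leq C\sum_{k,\ell}|\gamma_{k\ell}|(\varepsilon^2+\varepsilon|e_\ell|)\leq C\sqrt\varepsilon\,N^2/n.
\]
Next, put $q_{k\ell}=\gamma_{k\ell}e_ke_\ell\pi_k\pi_\ell/\pi_{k\ell}$. Up to a nonrandom term,
\[
\widetilde\V=\sum_k\Big(\gamma_{kk}e_k^2+2\sum_{\ell\neq k}q_{k\ell}\Big)\alpha_k+\sum_{k\neq\ell}q_{k\ell}\alpha_k\alpha_\ell.
\]
By (H4), $|q_{k\ell}|\leq|\gamma_{k\ell}e_ke_\ell|/\lambda$. Moreover, $\sum_\ell|\gamma_{k\ell}|\leq CN/n$, and $-1\leq\gamma_{k\ell}\leq0$ for $k\neq\ell$. Lemma \ref{moments} and (\ref{ebounds}) give
\[
\V_p(\widetilde\V)\leq C(N/n)^3\|e\|^2\max_ke_k^2\leq C\varepsilon^2(N^2/n)^2.
\]
Together with (\ref{linear}), these bounds prove ii).

\emph{Part iii).} By (\ref{ebounds}) and (\ref{linear}), $e$ satisfies the conditions of (H5). So $\alpha^\top e$, once standardized, is asymptotically normal. Use (\ref{linear}), part ii) and Slutsky's theorem.

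\emph{Part iv).} Given $k\in S$, the variable $1-\pi_kw_k$ is a centered linear combination of negatively associated indicators. By (\ref{Hbounds}), its coefficients $H_{\ell k}/\pi_\ell$ are at most $C\varepsilon^3/\zeta$ in absolute value, and the variances of its terms sum to at most $C\varepsilon^2/\zeta$. Treat the positive and the negative coefficients separately. In each group, negative association bounds the moment generating function by that of independent terms, so Bernstein's inequality applies. It gives
\[
\mathbb P(|\pi_kw_k-1|>\sqrt\varepsilon\mid k\in S)\leq4\exp(-c\,\zeta/\varepsilon).
\]
Multiply by $\pi_k$ and sum over $k$. For $\zeta=\log n$, the total is at most $4n^{1-c/\varepsilon}$, which tends to zero.\qed

\section*{References}
\begingroup\small
\begin{list}{}{\leftmargin=0.6cm\itemindent=-0.6cm\itemsep=1pt\parsep=0pt}
\item An, Z., Dagdoug, M., Haziza, D. and Till\'e, Y. (2026). Agnostic model-assisted estimation with machine learning for survey data. arXiv:2609.10904.
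\item Anari, N., Liu, K., Oveis Gharan, S. and Vinzant, C. (2024). Log-concave polynomials II: High-dimensional walks and an FPRAS for counting bases of a matroid. \emph{Annals of Mathematics}, 199, 259--299.
\item Bansal, N. and Jiang, H. (2024). Quasi-Monte Carlo beyond Hardy--Krause. arXiv:2408.06475.
\item Bentley, J. L. (1979). Decomposable searching problems. \emph{Information Processing Letters}, 8, 244--251.
\item Borcea, J., Br\"and\'en, P. and Liggett, T. M. (2009). Negative dependence and the geometry of polynomials. \emph{Journal of the American Mathematical Society}, 22, 521--567.
\item Br\"and\'en, P. and Jonasson, J. (2012). Negative dependence in sampling. \emph{Scandinavian Journal of Statistics}, 39, 830--838.
\item Breidt, F. J. and Opsomer, J. D. (2017). Model-assisted survey estimation with modern prediction techniques. \emph{Statistical Science}, 32, 190--205.
\item Chan, T. M. and Har-Peled, S. (2023). On the number of incidences when avoiding an induced biclique in geometric settings. \emph{Proceedings of the ACM--SIAM Symposium on Discrete Algorithms}.
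\item Dagdoug, M., Goga, C. and Haziza, D. (2023). Model-assisted estimation through random forests in finite population sampling. \emph{Journal of the American Statistical Association}, 118, 1234--1251. arXiv:2002.09736.
\item Donoho, D. L. and Johnstone, I. M. (1998). Minimax estimation via wavelet shrinkage. \emph{Annals of Statistics}, 26, 879--921.
\item D\~ung, D., Temlyakov, V. and Ullrich, T. (2018). \emph{Hyperbolic Cross Approximation}. Birkh\"auser.
\item H\'ajek, J. (1960). Limiting distributions in simple random sampling from a finite population. \emph{Publications of the Mathematical Institute of the Hungarian Academy of Sciences}, 5, 361--374.
\item Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. \emph{Annals of Statistics}, 49, 3206--3227.
\item Lin, Y. and Jeon, Y. (2006). Random forests and adaptive nearest neighbors. \emph{Journal of the American Statistical Association}, 101, 578--590.
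\item Lu, X., Yang, F. and Wang, Y. (2023). Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates. arXiv:2309.02073.
\item McCartan, C. and Huang, M. (2026). Seeing the forest for the trees: The Gaussian process limit of BART. arXiv:2607.28844.
\item McConville, K. S. and Toth, D. (2019). Automated selection of post-strata using a model-assisted regression tree estimator. \emph{Scandinavian Journal of Statistics}, 46, 389--413.
\item Montanari, G. E. (1987). Post-sampling efficient QR-prediction in large-sample surveys. \emph{International Statistical Review}, 55, 191--202.
\item Montanari, G. E. and Ranalli, M. G. (2009). Multiple and ridge model calibration. \emph{Proceedings of the Workshop on Calibration and Estimation in Surveys}. Statistics Canada.
\item Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections}, 2, 335--421.
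\item Roth, K. F. (1954). On irregularities of distribution. \emph{Mathematika}, 1, 73--79.
\item Sanguiao Sande, L. and Zhang, L.-C. (2021). Design-unbiased statistical learning in survey sampling. \emph{Sankhy\=a A}, 83, 714--744.
\item S\"arndal, C.-E., Swensson, B. and Wretman, J. (1992). \emph{Model Assisted Survey Sampling}. Springer.
\item Zhao, S., Wang, X., Liu, L. and Zhang, X. (2024). Covariate adjustment in randomized experiments motivated by higher-order influence functions. arXiv:2411.08491.
\end{list}
\endgroup

\end{document}
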